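# A Cube-Root Law for Learning under Opponent Unawareness in Linear-Quadratic Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Gao and Zhang (2026) proved that least-squares learners who ignore one another reach the Nash equilibrium of a stable linear-quadratic stochastic game. Their best rate is $\tilde O(t^{-1/4})$. We determine how far this can be improved when the state noise is Gaussian.

Under their assumptions, a retuning of their algorithm makes the policies and the first two empirical moments of play converge at rate $\tilde O(T^{-1/3})$. For the moments this exponent is optimal. In almost every such game with an interior, nondegenerate equilibrium, no learning rule does better, even a centralized one.

Two further limits follow. First, in the same games, whenever play converges to the equilibrium, some player's own data reject every single-agent model that justifies its policy. The test statistic is of order at least $T^{1/3}$ infinitely often, and this exponent is sharp. Second, the worst-case exponent of pathwise regret against equilibrium payoffs is $2/3$ for unaware players, already with two players of whom one is passive. Centralization lowers it to $1/2$ with two players, but not with three.

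## 1 Introduction

A firm that delegates its decisions to a learning algorithm often gives it a model with no competitors in it. The algorithm sees the market state and its own past actions, and treats everything else as noise. Such learning is called *radically uncoupled* (Foster and Young, 2006).

Chu, Gao and Zhang (2026), henceforth CGZ, proved that it can succeed in linear-quadratic (LQ) stochastic games. Each of their players refits a single-agent model on epochs that grow by a factor $\lambda$, and explores with noise of size $t^{-\nu_m}$. If best responses contract by a factor $\zeta<1$ and some regularity conditions hold, the policies approach the feedback Nash equilibrium at rate $\tilde O(t^{-\beta_0})$, where
$$\beta_0=\min\Big\{\frac{\ln(1/\zeta)}{\ln\lambda},\ \frac12-\max_m\nu_m,\ \min_m\nu_m\Big\}.\tag{1}$$
This exponent is at most $1/4$. The best choice in (1) is $\nu_m=1/4$, the schedule that gives a lone controller $\sqrt T$ regret.

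This may suggest that games have the same statistical limits as control problems, and that ignoring one's opponents is harmless. We show that both impressions are wrong.

### 1.1 A Motivating Application: Cournot Competition

In the application studied by CGZ, $M$ firms choose outputs $q^m_t$, and the price follows
$$p_{t+1}=sp_t+(1-s)\Big(a-b\sum_{m}q^m_t\Big)+\omega_t.\tag{2}$$
Firm $m$ earns $(p_{t+1}-c_m-\frac12q_t^m)q^m_t$. Nobody knows $(a,s,b)$, and each firm believes that it is a monopolist.

Three questions arise. How quickly can prices, outputs and profits settle, with or without public output data? Can the firms keep their belief while they learn? And how much must firms or society lose on the way?

### 1.2 Our Contributions

Throughout, the state noise is Gaussian. The general results use the stability and regularity assumptions of CGZ.

- **The optimal rate.** The last entry of (1) can be doubled, which gives the exponent $1/3$ at $\nu_m=1/6$ when $\lambda\le\zeta^{-3}$ (Theorem 1). If the equilibrium is interior and satisfies a rank condition, no rule makes the empirical moments of play converge faster (Theorem 2). This lower bound holds almost surely in almost every game, and it covers centralized rules.

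- **Unawareness is refuted by the players' own data.** In the same games, convergence forces a standard goodness-of-fit statistic of some player to reach order $T^{1/3}$ infinitely often, for every single-agent model that justifies its policy (Theorem 3). For a true model this statistic is $O(\log^2T)$. The exponent $1/3$ is attained.

- **The price of unawareness.** Theorem 4 determines the worst-case exponent of pathwise regret against equilibrium payoffs, over compact classes of games with interior, Lipschitz equilibria. In the two-player lower bound for uncoupled rules, one player cannot affect the state.

| Learning rule | Two players | Three players |
|---|---|---|
| Radically uncoupled | $2/3$ | $2/3$ |
| Centralized | $1/2$ | $2/3$ |

In the Cournot market, publishing outputs therefore cannot improve the optimal convergence exponent. With flexible prices and equal costs, either industry profit or total surplus falls short of its equilibrium level by order $T^{2/3}$ infinitely often, in almost every market (Proposition 1).

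### 1.3 Related Work

**Lower bounds in adaptive control.** Optimal feedback leaves a direction of the parameter space unidentified (Polderman, 1986). This underlies the $\sqrt T$ minimax bounds on expected regret of Keskin and Zeevi (2014), Simchowitz and Foster (2020), and Ziemann and Sandberg (2022). Simchi-Levi and Wang (2023) state it as a minimax trade-off between regret and estimation error in pricing.

We use the same idea in a pathwise form that holds for almost every parameter, a type of statement familiar from Rissanen (1986). The schedule $\nu=1/6$ appears in Dean et al. (2018), and is suboptimal for a single controller.

**Regret with several parties.** The exponent $2/3$ arises in bandit models of the VCG mechanism (Kandasamy et al., 2023) and of egalitarian bargaining (Tossou et al., 2020). There too, exploration is costly and estimation errors shift payoffs between parties. Liu et al. (2026) obtain square-root regret against an unobserved opponent, but their benchmark is a max-min value.

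**Oblivious learning.** Wu and Zeevi (2026) and Light and Wang (2026) study particular least-squares rules in repeated pricing games. Our lower bounds apply to all rules with the stated information. Theorem 3 asks whether unawareness can be self-confirming, in the spirit of Fudenberg and Levine (1993). Its proof detects exploration through excess variance, as in covert communication (Bash et al., 2013).

**Notation.** For vector sequences, $\langle a,b\rangle_T=\frac1T\sum_{t<T}a_tb_t^\top$. The symbol $\tilde O$ hides logarithmic factors. Constants in almost-sure bounds may depend on the sample path.

Sections 2 and 3 set up the model. Section 4 states the results, and Section 5 applies them to (2). Section 6 sketches the lower bound, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Setup of the Game

Let $x_t\in\mathbb R^n$ be the state and put $y_t=(1,x_t^\top)^\top$. The dynamics are
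$$x_{t+1}=Gy_t+\sum_{m=1}^MB_mu^m_t+\omega_t,\qquad G=[A_0,A],$$
where $x_0$ is fixed and the $\omega_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$. Player $m$ discounts by $\rho\in(0,1)$ and has running cost
$$Y_m=x_t^\top Q_mx_t+x_{t+1}^\top H_mu^m_t+(u^m_t)^\top R_mu^m_t+l_m^\top x_t+r_m^\top u^m_t,$$
with $Q_m\succeq0$ and $R_m\succ0$.

A policy is a matrix $K_m=[f_m,-F_m]$, which prescribes $u^m_t=K_my_t$. It is *admissible* if $\|F_m\|\le\kappa_m$ and $\|f_m\|\le\kappa_m'$.

A *perceived model* of player $m$ is a triple $(G',B',\Sigma')$. It asserts that $x_{t+1}-G'y_t-B'u^m_t$ is i.i.d. centered noise with covariance $\Sigma'$. The *perceived problem* with exploration scale $\alpha$ is to minimize the discounted cost of $u^m_t=K_my_t+\alpha v^m_t$ in this model, over admissible $K_m$. Here the $v^m_t$ are i.i.d. sub-Gaussian, centered, with identity covariance, and independent across players.

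### 2.2 Learning Rules

A *learning rule* chooses the joint action $u_t$ as a measurable function of $x_0,\dots,x_t$ and a random seed. The seed is independent of the state noise. Neither the function nor the law of the seed depends on the unknown parameters. This allows shared randomness, public actions and knowledge of all costs, so we also call such a rule *centralized*.

A rule is *radically uncoupled* if each $u^m_t$ depends only on the states, player $m$'s own cost, and an independent private seed.

The **CGZ algorithm** is radically uncoupled. The $k$-th epoch of player $m$ has length $N_{m,k}=\lfloor\underline\tau+\tau\lambda^k+\tilde\tau_{m,k}\rfloor$, where $\lambda>1$ and the shifts $\tilde\tau_{m,k}\ge0$ are bounded and independent of all noises. In this epoch the player uses
$$u^m_t=K^{(k-1)}_my_t+\alpha_{m,k}v^m_t,\qquad \alpha_{m,k}=\bar\alpha N_{m,k}^{-\nu_m},\quad \nu_m\in(0,\tfrac12).$$
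It then fits a perceived model to the epoch's data by ridge regression, and solves the perceived problem with scale $\alpha_{m,k+1}$ to obtain $K_m^{(k)}$. A fitted model without a finite optimal value is replaced by the previous one. We write $K_t$ for the profile in force at time $t$.

## 3 The Feedback Nash Equilibrium

The first assumption collects Assumptions 1–4 of CGZ.

**Assumption 1.**

1. Against each admissible profile $K$, player $m$ has a unique admissible best response $\Psi_m(K)$. It is continuous in $K$ and independent of the initial state.
2. For a fixed point $K^*$ of $\Psi$ and some $\mu>0$ and $\zeta\in(0,1)$, every admissible $K$ satisfies $\|\Psi(K)-K^*\|_\mu\le\zeta\|K-K^*\|_\mu$. Here $\|K\|_\mu=\sum_m(\mu\|F_m\|+\|f_m\|)$.
3. $\sup\|A-\sum_mB_mF_m\|<1$, with the supremum over admissible profiles.
4. There are $\delta_0,C_0>0$ with the following property. Suppose $K$ is admissible and a perceived model lies within $\delta\le\delta_0$ of $(G+\sum_{j\ne m}B_jK_j,\,B_m,\,\Sigma)$. Then its perceived problems have finite values. For every initial state and every $\alpha\le\delta$, the minimizer is unique and lies within $C_0\delta$ of $\Psi_m(K)$.

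Thus $K^*$ is the unique feedback Nash equilibrium in admissible policies. Put
$$L^*=G+\sum_jB_jK_j^*,\qquad G_m^*=L^*-B_mK_m^*.$$

Suppose the state follows stable dynamics $x_{t+1}=Ly_t+\omega_t$ and player $m$ acts by $K_m$. Its discounted cost $V(x;K_m,L)$ is then quadratic in the initial state $x$. Define the $n\times(n+1)$ matrix $\Lambda_m(K_m,L)$ by
$$\Lambda_m(K_m,L)\,y=H_mK_my+\rho\nabla V(Ly;K_m,L).$$
This is the marginal cost to player $m$ of moving the next state. It is smooth in $(K_m,L)$ and does not depend on the noise covariance. We write $V_m$ and $\Lambda_m$ for the values at $(K_m^*,L^*)$.

**Lemma 1.** *Let $K_m$ be an interior minimizer of the perceived problem with $\alpha=0$ in a model $(G',B',\Sigma')$. If $\Sigma'\succ0$ and $L=G'+B'K_m$ gives stable dynamics, then*
$$2R_mK_m+[r_m,0]+H_m^\top L+B'^\top\Lambda_m(K_m,L)=0.\tag{3}$$

The general lower bounds require that players can move the state and care about doing so.

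**Assumption 2.** The profile $K^*$ is interior to the admissible set. For every $m$, $B_m\neq0$ and $\Lambda_m$ has rank $n$.

If $H_m=0$ and $Q_m\succ0$, the rank condition holds whenever $A-\sum_jB_jF_j^*$ is invertible, because $\nabla^2V_m\succ0$. In the sticky-price market it is automatic (Section 5).

## 4 Main Results

### 4.1 The Optimal Convergence Rate

Let $\phi_t=(y_t,u_t,x_{t+1})$, and let $\mathsf M^*$ be the stationary value of $\mathbb E[\phi_t\phi_t^\top]$ under $K^*$. Define the *outcome error*
$$\Delta_T=\|\langle\phi,\phi\rangle_T-\mathsf M^*\|.$$
It is the largest error in the time average of a normalized quadratic performance measure. Average prices, profits and total surplus are measures of this kind. Exact equilibrium play gives $\Delta_T=\tilde O(T^{-1/2})$.

**Theorem 1.** *Under Assumption 1, the CGZ algorithm almost surely satisfies $\|K_t-K^*\|=\tilde O(t^{-\beta})$ and $\Delta_T=\tilde O(T^{-\beta})$, where*
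$$\beta=\min\Big\{\frac{\ln(1/\zeta)}{\ln\lambda},\ \frac12-\max_m\nu_m,\ 2\min_m\nu_m\Big\}.$$

We call the choice $\nu_m=1/6$, $\lambda\le\zeta^{-3}$ the *cube-root tuning*. It gives $\beta=1/3$.

For the lower bounds, we reveal almost everything to the learners. Fix the costs, $\Sigma$, matrices $\bar B_1,\dots,\bar B_M$ and a nonempty set $S$ of players. The only unknown is
$$\theta=(G,\gamma),\qquad B_j=\gamma\bar B_j\ \ (j\in S),\qquad B_j=\bar B_j\ \ (j\notin S).$$
Let $\Omega$ be an open set of parameters, with $\gamma>0$, on which Assumptions 1 and 2 hold.

"Almost every" refers to Lebesgue measure. By Fubini's theorem, the almost-sure conclusions below also hold for almost every $(G,B_1,\dots,B_M)$ in an open set satisfying both assumptions, when all these matrices are unknown. An exceptional set is unavoidable, since a rule may simply play the equilibrium of one particular game.

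**Theorem 2.** *Let $\Omega$ be as above.*

*(a) Almost every point of $\Omega$ has a neighborhood $\mathcal U$ and a constant $C$ such that, for every learning rule, every $T\geq1$ and every $\eta>0$,*
$$\int_{\mathcal U}\mathbb P_\theta\big(\Delta_T\le\eta T^{-1/3}\big)\,d\theta\le C\eta.$$

*(b) For every learning rule and almost every $\theta\in\Omega$, almost surely $\limsup_T T^{1/3}\Delta_T>0$.*

*(c) Let $0<\nu\le1/4$. Suppose a learning rule plays $u^m_t=K_{m,t}y_t+\alpha_{m,t}v^m_t$ with admissible policies and bounded scales, where $\alpha_{m,t}=O(t^{-\nu})$ for $m\in S$. Then for almost every $\theta\in\Omega$, almost surely $\limsup_t t^{1/2-\nu}\|K_t-K^*\|>0$.*

By part (b), the cube-root tuning has the optimal outcome exponent among all rules.

Part (c) concerns the policy error studied by CGZ. Taking $S$ to be a single player shows that, when $\max_m\nu_m\le1/4$, no other choice of estimator improves the second entry of (1). In particular, Theorem 1 has the optimal policy exponent for every common $\nu\in[1/6,1/4]$ when $\lambda\le\zeta^{-3}$. We do not claim that $1/3$ limits the policy exponent under heavier exploration.

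### 4.2 Unawareness Is Not Self-Confirming

Player $m$ can check a perceived model against its own data. Put $z_t=(y_t,u^m_t)$ and $\varepsilon_t=x_{t+1}-G'y_t-B'u^m_t$, and define
$$\mathcal E_T=T\Big(\|\langle\varepsilon,z\rangle_T\|^2+\|\langle\varepsilon,\varepsilon\rangle_T-\Sigma'\|^2\Big).$$
If the model is true and $\langle z,z\rangle_T$ stays bounded, then $\mathcal E_T=O(\log^2T)$ almost surely.

Say that a model *justifies equilibrium play* if $K_m^*$ solves its perceived problem with $\alpha=0$ from some initial state. One such model is $(G_m^*,B_m,\Sigma)$.

**Theorem 3.** *Let $M\ge2$, let $\Omega$ be as above, and fix any learning rule. For almost every $\theta\in\Omega$, the following hold almost surely on the event $\{\Delta_T\to0\}$.*

*(a) There is a player for whom every model that justifies equilibrium play has $\limsup_TT^{-1/3}\mathcal E_T>0$.*

*(b) Suppose $S$ is the set of opponents of player $m$, and the column spaces of their matrices $B_j$ are linearly independent. Then player $m$ is such a player.*

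*Conversely, under the cube-root tuning, the model $(G_m^*,B_m,\Sigma)$ has $\mathcal E_T=\tilde O(T^{1/3})$ almost surely for every $m$.*

The independence condition is automatic when $M=2$. So in almost every two-player game with unknown $(G,B_1,B_2)$ that satisfies our assumptions, both players are affected.

Some link between the model and the player's behavior is needed. If all firms in (2) always produce the same quantity, each one's data exactly fit a monopoly with slope $Mb$. That model, however, would recommend a different policy.

### 4.3 Regret and the Price of Unawareness

Define player $m$'s regret against its equilibrium payoff by
$$\mathrm{Reg}_m(T)=\sum_{t<T}\Big(\mathbb E\big[Y_m+\rho V_m(x_{t+1})\mid x_t,u_t\big]-V_m(x_t)\Big),$$
and let $\mathrm{Reg}(T)=\max_m\mathrm{Reg}_m(T)$. It vanishes under equilibrium play. For $M=1$ it is the usual sum of suboptimality gaps.

Fix the costs, $\Sigma$ and the admissible sets. Call a compact set of parameters $(G,B_1,\dots,B_M)$ a *regular class* if Assumption 1 holds on it and $K^*$ is interior and Lipschitz in the parameters. We use two examples, both with $\Sigma=I$, $\kappa_m=1/10$ and $\kappa'_m=10$.

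**Example 1 (a producer and a passive stakeholder).** For $(a,b)\in[1,2]^2$ and a choice of sign, let $x_{t+1}=a-bu^1_t+\omega_t$ and
$$Y_1=\tfrac12(u^1_t)^2-x_{t+1}u^1_t,\qquad Y_2=\tfrac12(u^2_t)^2\pm x_t.$$

**Example 2 (three producers with cross-holdings).** For $(a_1,a_2,a_3,b)\in[1,2]^4$ and indices modulo 3, let $x^m_{t+1}=a_m-bu^m_t+\omega^m_t$ and
$$Y_m=\tfrac12(u^m_t)^2-x^m_{t+1}u^m_t+x_t^{m+1}-x_t^{m-1}.$$

**Theorem 4.** *Both examples are regular classes, and $\zeta$ can be taken arbitrarily small in them. Moreover:*

*(a) Under Assumption 1, the cube-root tuning gives $|\mathrm{Reg}_m(T)|=\tilde O(T^{2/3})$ almost surely for every $m$.*

*(b) For every regular two-player class, there is a centralized rule with $\mathrm{Reg}(T)\le T^{1/2+o(1)}$ almost surely in each game of the class. In Example 1, no rule achieves $o(\sqrt T)$ throughout the class.*

*(c) In Example 1, fix any radically uncoupled rule. For almost every $(a,b)$ there is a sign for which $\limsup_TT^{-2/3}\mathrm{Reg}(T)>0$ with probability at least $1/2$.*

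*(d) In Example 2, fix any learning rule. For almost every parameter, almost surely $\limsup_TT^{-2/3}\mathrm{Reg}(T)>0$.*

A player's error has a second-order effect on its own cost but a first-order effect on the others. With one opponent whose costs are known, it can err on the side that the opponent prefers. An unaware player does not know which side this is, and two opponents may prefer opposite sides.

In Example 2, the single-agent tuning $\nu_m=1/4$ with $\lambda\le\zeta^{-4}$ does strictly worse. For almost every parameter, its regret is at least $T^{3/4-o(1)}$ infinitely often (Appendix D).

These statements concern sample paths. We make no claim about $\max_m\mathbb E\,\mathrm{Reg}_m(T)$.

## 5 Application: Cournot Competition

The market (2) is the family of Section 4.1 in which $S$ contains all firms, $\bar B_m=-1$, $G=[(1-s)a,\ s]$ and $\gamma=(1-s)b$.

**Corollary 1.** *Take an open set of parameters $(a,s,b)$, with $0<s<1$ and $b>0$, on which Assumption 1 holds and the equilibrium is interior. Then Assumption 2 holds there, so Theorems 1, 2 and 3(a) apply.*

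CGZ give sufficient conditions for these hypotheses (their Appendix B.3, together with part 3 of Assumption 1). They also observe numerically that publishing aggregate output speeds up learning about sixfold, and ask for a theory of this effect.

Their modified algorithm is a learning rule in our sense. Hence, in almost every such market, disclosure cannot raise the outcome exponent above $1/3$. With their schedule $\nu_m=1/4$, it cannot raise the policy exponent above $1/4$ either.

With flexible prices we can also bound the economic loss. Let $s=0$ and $c_m=c<a$. Given outputs $q$ with total $X$, expected industry profit and total surplus are
$$\Pi(q)=(a-c)X-bX^2-\tfrac12\|q\|^2,\qquad \mathrm{TS}(q)=\Pi(q)+\tfrac b2X^2.$$
Let $\Pi^*$ and $\mathrm{TS}^*$ be their values at the Cournot equilibrium.

**Proposition 1.** *Let $M\ge2$, $s=0$ and $c_m=c$. For every learning rule and almost every $(a,b)$ with $a>c$ and $b>0$, almost surely*
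$$\limsup_T\ T^{-2/3}\max\Big\{\sum_{t<T}\big(\Pi^*-\Pi(q_t)\big),\ \sum_{t<T}\big(\mathrm{TS}^*-\mathrm{TS}(q_t)\big)\Big\}>0.$$

Where Assumption 1 holds, Theorem 1 shows that unaware firms can keep both losses at $\tilde O(T^{2/3})$.

## 6 Sketched Proof of Theorem 2

**Step 1: An invisible direction.** Under equilibrium play, an increase in $\gamma$ can be offset by a change in $G$ without altering the data. Information about this direction comes only from deviations from equilibrium. Let $D_T$ be their cumulative squared size.

**Step 2: The equilibrium moves in this direction.** A player with more influence on the state wants a different policy. This follows from (3) and the rank condition.

**Step 3: Anti-concentration.** Under a Gaussian prior, the posterior is exactly Gaussian, however the actions were chosen. Its width along the invisible direction is at least of order $(1+D_T)^{-1/2}$. No statistic can locate $K^*$ more accurately than that.

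**Step 4: Balancing.** The empirical moments determine $K^*$ to accuracy $O(\Delta_T)$, and they also force $D_T=O(T\Delta_T)$. Hence $\Delta_T\gtrsim(T\Delta_T)^{-1/2}$, that is, $\Delta_T\gtrsim T^{-1/3}$.

## 7 Conclusion

In stable LQ games with Gaussian noise and a nondegenerate interior equilibrium, unaware least-squares learners can make outcomes converge as fast as any central planner, up to logarithms. The common exponent is $1/3$. This is slow enough for some player to see that its single-agent model is wrong. For regret, unawareness can raise the exponent from $1/2$ to $2/3$.

We leave three questions open. Does Theorem 3 hold for every player when $M\ge3$, without the independence condition? What are the optimal constants with and without disclosure? And how does the exponent depend on the noise distribution?

## Additional Notation

Write $e_t=u_t-K^*y_t$, with components $e^m_t$, and let $\hat K_T=\langle u,y\rangle_T\langle y,y\rangle_T^{+}$, where $+$ denotes the pseudoinverse. When $\langle y,y\rangle_T$ is invertible,
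$$\hat K_T-K^*=\langle e,y\rangle_T\langle y,y\rangle_T^{-1}.\tag{4}$$
The stationary value of $\mathbb E[y_ty_t^\top]$ is positive definite, since $\Sigma\succ0$. Put
$$w_t=\sum_{j\in S}\bar B_ju^j_t,\qquad W(\theta)=\sum_{j\in S}\bar B_jK_j^*(\theta),\qquad D_T=\sum_{t<T}\|w_t-W(\theta)y_t\|^2.$$
For a function $g$ of $\theta$, let $\dot g(\theta)$ be its derivative in the direction $(-W(\theta),1)$. The constant $C$ may change from line to line.

We use two standard facts.

**(F1)** Assume part 3 of Assumption 1. If the actions are admissible policies plus perturbations of size $\tilde O(1)$, then $\|y_t\|=\tilde O(1)$ almost surely. If the perturbations are bounded multiples of $v^m_t$, then also $\sum_{t<T}\|y_t\|^2=O(T)$. Both follow by iterating the contraction.

**(F2)** Let $\xi_t$ be martingale differences with bounded conditional second moments, and let $a_t$ be predictable. Put $s_T=2+\sum_{t<T}\|a_t\|^2$. Then $\sum_{t<T}a_t\xi_t^\top=O(\sqrt{s_T}\log s_T)$ almost surely. This follows from martingale convergence and Kronecker's lemma.

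## Appendix A: Proof of Theorem 2

### A.1 A Pathwise Information Inequality

In this subsection $G$ may be restricted to a linear space $\mathcal G$ of matrices that contains the values of $W$. Assumptions 1 and 2 are not used.

**Proposition 2.** *Let $W$ be continuous and let $g$ be a $C^1$ vector-valued function on an open subset of $\mathcal G\times\mathbb R$. Let $\hat g_T$ be any function of the seed and $x_0,\dots,x_T$.*

*(a) If $\dot g(\theta_0)\ne0$, there are a ball $\mathcal U$ about $\theta_0$ and a constant $C$, independent of the rule, of $T$ and of $\hat g_T$, such that*
$$\int_{\mathcal U}\mathbb P_\theta\Big(\|\hat g_T-g(\theta)\|\sqrt{1+D_T}\le\eta\Big)d\theta\le C\eta\qquad\text{for all }\eta>0.$$

*(b) For almost every $\theta$ with $\dot g(\theta)\neq0$, almost surely $\limsup_T\|\hat g_T-g(\theta)\|\sqrt{1+D_T}>0$.*

*Proof.* By passing to a coordinate and changing sign, assume that $g$ is scalar and $\dot g(\theta_0)>0$. By continuity, there are a closed ball $\mathcal W\subset\mathcal G$ about $W(\theta_0)$, a ball $\mathcal U$ about $\theta_0$ and $c>0$ such that $W(\mathcal U)\subset\mathcal W$ and
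$$\nabla g(\theta)\cdot(-Z,1)\ge c\qquad(\theta\in\mathcal U,\ Z\in\mathcal W).\tag{5}$$

Draw $\theta$ from the standard Gaussian law on $\mathcal G\times\mathbb R$. The process up to time $T$ is defined for every $\theta$. Given the seed, the actions are functions of the states, so the posterior density is proportional to
$$\exp\Big(-\tfrac12\|\theta\|^2-\tfrac12\sum_{t<T}\Big\|\Sigma^{-1/2}\Big(x_{t+1}-\sum_{j\notin S}B_ju^j_t-Gy_t-\gamma w_t\Big)\Big\|^2\Big).$$

Fix the seed and the data. Let $Z$ minimize $\sum_{t<T}\|w_t-Zy_t\|^2$ over $\mathcal W$, and let $I$ be the minimum. Then $D_T\ge I$ for every $\theta\in\mathcal U$.

Partition the parameter space into lines of direction $(-Z,1)$, each parametrized by $\gamma$. On each line the conditional posterior is Gaussian, with precision
$$1+\|Z\|_F^2+\sum_{t<T}\|\Sigma^{-1/2}(w_t-Zy_t)\|^2\le C(1+I).$$
Its density is therefore at most $C\sqrt{1+I}$.

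The line meets $\mathcal U$ in an interval, on which $g$ has slope at least $c$ by (5). So the points of that interval with $|\hat g_T-g(\theta)|\le\eta/\sqrt{1+I}$ have length at most $2\eta/(c\sqrt{1+I})$. Their conditional probability is at most $C\eta$.

Now average over the lines and then over the data. The prior density is bounded below on $\mathcal U$, which gives (a).

If the product in (b) tends to zero, it is eventually at most $\eta$. By (a) and Fatou's lemma, the integral over $\mathcal U$ of the probability of this event is at most $C\eta$ for every $\eta$. It is therefore zero. Countably many such balls cover $\{\dot g\ne0\}$. ∎

In particular, for almost every $\theta$ with $\dot g(\theta)\ne0$,
$$\mathbb P_\theta\Big(\hat g_T-g(\theta)=o(T^{-1/3})\ \text{ and }\ D_T=o(T^{2/3})\Big)=0.\tag{6}$$

### A.2 The Equilibrium Moves in the Invisible Direction

*Proof of Lemma 1.* Let $E$ be the left side of (3). In the perceived model, the gradient of
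$$u\mapsto\mathbb E\big[Y_m+\rho V(x_{t+1};K_m,L)\mid x_t,\ u^m_t=u\big]$$
at $u=K_my_t$ is $Ey_t$. By telescoping, the change in cost from switching policy is the expected discounted sum of the one-step changes in this function. So the derivative of the cost with respect to $K_m$ is $E\,\mathbb E\sum_t\rho^ty_ty_t^\top$. It vanishes at an interior minimizer. The second factor is positive definite because $\Sigma'\succ0$, so $E=0$. ∎

The discounted costs are rational functions of $(K,\theta,x_0)$, and the admissible sets are semialgebraic. By the Tarski–Seidenberg theorem, the unique equilibrium $K^*(\theta)$ is a semialgebraic function on every ball in $\Omega$. Such a function is $C^1$ outside a closed set of lower dimension (Bochnak et al., 1998). We remove this null set and assume from now on that $K^*$ is $C^1$ on $\Omega$.

**Lemma 2.** *At every point of $\Omega$, $\bar B_j\dot K^*_j\ne0$ for some $j$.*

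*Proof.* Suppose that all these products vanish. Since $\dot G=-W$,
$$\dot L^*=-W+\sum_{j\in S}\bar B_jK_j^*+\sum_jB_j\dot K_j^*=0.$$
Take $j\in S$. Equation (3) holds throughout $\Omega$ with $B'=\gamma\bar B_j$. Differentiating it gives
$$2R_j\dot K_j^*+\bar B_j^\top\Lambda_j+\gamma\bar B_j^\top\dot\Lambda_j=0.$$
Multiply on the left by $(\dot K^*_j)^\top$. The last two terms vanish, so $(\dot K^*_j)^\top R_j\dot K^*_j=0$, and hence $\dot K_j^*=0$.

Since $\Lambda_j$ depends only on $(K_j^*,L^*)$, we also have $\dot\Lambda_j=0$. Thus $\bar B_j^\top\Lambda_j=0$, which contradicts Assumption 2. ∎

### A.3 Completion of the Proof

By Lemma 2, Proposition 2 applies with $g=K^*$.

**(a)** The matrices $\langle e,y\rangle_T$ and $\langle e,e\rangle_T$ are linear functions of $\langle\phi,\phi\rangle_T$ that vanish at $\mathsf M^*$. Uniformly on a small ball $\mathcal U$, this gives $D_T\le CT\Delta_T$. By (4), there is also $c\in(0,1)$ such that $\Delta_T\le c$ implies $\|\hat K_T-K^*\|\le C\Delta_T$.

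So if $\eta\le c$ and $\Delta_T\le\eta T^{-1/3}$, then
$$\|\hat K_T-K^*\|\sqrt{1+D_T}\le C\eta T^{-1/3}\sqrt{1+CT^{2/3}}\le C\eta.$$
Now apply Proposition 2(a). For $\eta>c$ the claim holds after enlarging $C$.

**(b)** This follows from (a) by Fatou's lemma, as in Proposition 2(b).

**(c)** Consider the event that $\|K_t-K^*\|=o(t^{\nu-1/2})$. Since $\nu\le1/4$, this error is also $O(t^{-\nu})$. By (F1), the strong law and summation by parts,
$$D_T=O\Big(\sum_{t<T}(1+t)^{-2\nu}\big(\|y_t\|^2+\|v_t\|^2\big)\Big)=O(T^{1-2\nu}).$$
Thus $\|K_T-K^*\|\sqrt{1+D_T}\to0$. By Proposition 2(b), the event is null for almost every $\theta$. ∎

## Appendix B: Proof of Theorem 1

We use Proposition 1 of CGZ, which is stated at every confidence level and so implies the following. Under Assumption 1, almost surely, the $k$-th fitted model of player $m$ lies within $O(\sqrt k\,\lambda^{-(1/2-\nu_m)k})$ of
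$$\Big(G+\sum_{j\ne m}B_jK_j^{(k-1)},\ \ B_m,\ \ \Sigma+\sum_{j\ne m}\alpha_{j,k}^2B_jB_j^\top\Big).$$

**Policies.** In a model $(G',B',\Sigma')$, exploration at scale $\alpha$ has two effects. It adds $\alpha^2B'B'^\top$ to the noise covariance. It also adds the constant $\alpha^2\operatorname{tr}(R_m+B'^\top H_m)$ to each expected running cost. So the perceived problem has the same minimizers as the problem without exploration in the model
$$(G',\ B',\ \Sigma'+\alpha^2B'B'^\top).\tag{7}$$

By part 4 of Assumption 1, the fitted models are accepted for all large $k$. Applying part 4 to (7) with zero exploration gives
$$\|K^{(k)}-\Psi(K^{(k-1)})\|_\mu=O\big(\sqrt k\,\lambda^{-(1/2-\max_m\nu_m)k}+\lambda^{-2k\min_m\nu_m}\big).$$
By part 2 and $\zeta\le\lambda^{-\beta}$, it follows that $\|K^{(k)}-K^*\|_\mu=O(k^{3/2}\lambda^{-\beta k})$. At time $t$, every player is in epoch $\log_\lambda t+O(1)$. Hence $\|K_t-K^*\|=\tilde O(t^{-\beta})$.

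**Outcomes.** The deviation $e_t$ is $(K_t-K^*)y_t$ plus exploration noise. Since $\beta\le\min\{1/3,\,2\min_m\nu_m\}$, (F1) and (F2) show that
$$\langle e,e\rangle_T,\quad\langle e,y\rangle_T,\quad\langle e,\omega\rangle_T,\quad\langle y,\omega\rangle_T,\quad\langle\omega,\omega\rangle_T-\Sigma$$
are all $\tilde O(T^{-\beta})$.

Average the identity $x_{t+1}=L^*y_t+\sum_jB_je^j_t+\omega_t$ and its outer square. The empirical mean and second moment of the state then satisfy the stationary mean and Lyapunov equations up to $\tilde O(T^{-\beta})$. These linear equations are nonsingular, because $\|A-\sum_jB_jF^*_j\|<1$. So $\langle y,y\rangle_T$ is within $\tilde O(T^{-\beta})$ of its stationary value.

Finally, $\phi_t$ is a fixed linear function of $(y_t,e_t,\omega_t)$. Hence $\Delta_T=\tilde O(T^{-\beta})$. ∎

## Appendix C: Proof of Theorem 3

Work on the event $\{\Delta_T\to0\}$. Suppose that player $m$ has a model $(G',B',\Sigma')$ that justifies equilibrium play and satisfies $\mathcal E_T=o(T^{1/3})$.

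**Step 1: The model is $(G_m^*,B_m,\Sigma)$.** Passing to the limit in $\langle\varepsilon,y\rangle_T\to0$ gives $G'+B'K_m^*=L^*$. It follows that $\langle\varepsilon,\varepsilon\rangle_T\to\Sigma$, so $\Sigma'=\Sigma$.

Lemma 1 now applies both to this model and to $(G_m^*,B_m,\Sigma)$, with the same pair $(K_m^*,L^*)$. Subtracting the two instances of (3) gives $(B'-B_m)^\top\Lambda_m=0$. The rank condition yields $B'=B_m$, and then $G'=G_m^*$.

**Step 2: The opponents' deviations are small.** By Step 1,
$$\varepsilon_t=h^m_t+\omega_t,\qquad h^m_t=\sum_{j\ne m}B_je^j_t.$$
On our event, $\sum_{t<T}(\|y_t\|^2+\|h^m_t\|^2)=O(T)$. By (F2), the matrices $\langle\omega,y\rangle_T$, $\langle\omega,h^m\rangle_T$ and $\langle\omega,\omega\rangle_T-\Sigma$ are $\tilde O(T^{-1/2})$. So $\mathcal E_T=o(T^{1/3})$ gives
$$\langle h^m,y\rangle_T=o(T^{-1/3}),\qquad\sum_{t<T}\|h^m_t\|^2=o(T^{2/3}).\tag{8}$$

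**Step 3: Part (a).** If (a) fails, then (8) holds for every $m$. Since
$$B_je^j_t=\frac1{M-1}\sum_mh^m_t-h^j_t,$$
the bounds (8) also hold for each sequence $B_je^j_t$. Therefore $D_T=o(T^{2/3})$.

By (4), the statistic $(\bar B_j\hat K_{j,T})_j$ estimates $g=(\bar B_jK_j^*)_j$ with error $o(T^{-1/3})$. Lemma 2 gives $\dot g\ne0$, so this event is null by (6).

**Step 4: Part (b).** Here $h^m_t=\gamma(w_t-Wy_t)$. By (8) and (4), $D_T=o(T^{2/3})$, and $\sum_{j\in S}\bar B_j\hat K_{j,T}$ estimates $W$ with error $o(T^{-1/3})$. In view of (6), it remains to show that $\dot W\ne0$.

Suppose $\dot W=0$. Independence of the column spaces gives $\bar B_j\dot K^*_j=0$ for all $j\ne m$. Also $G_m^*=G+\gamma W$, so $\dot G_m^*=\gamma\dot W=0$. Since $B_m$ is fixed, part 4 of Assumption 1 gives
$$\|K^*_m(\theta')-K_m^*(\theta)\|\le C_0\|G^*_m(\theta')-G_m^*(\theta)\|$$
for $\theta'$ near $\theta$. Thus $\dot K_m^*=0$ as well, which contradicts Lemma 2.

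**Step 5: The converse.** For the model $(G_m^*,B_m,\Sigma)$, both matrices in $\mathcal E_T$ are affine in $\langle\phi,\phi\rangle_T$ and vanish at $\mathsf M^*$. So $\mathcal E_T\le CT\Delta_T^2$, and Theorem 1 applies. ∎

## Appendix D: Proof of Theorem 4

### D.1 The Examples Are Regular

In both examples $A=0$ and $\sum_m\|B_m\|\kappa_m\le0.6$. This gives part 3 of Assumption 1.

Fix admissible policies for the opponents of $m$, and put $A_m=-\sum_{j\ne m}B_jF_j$. A producer's own price depends only on its own action and the noise. Hence the Bellman equation of each player has an affine solution, with gradient
$$\pi=(I-\rho A_m^\top)^{-1}l_m,\qquad\|\pi\|<3.$$
The minimization over the action is strictly convex, and its solution is a constant interior action. In Example 2 it is $(a_m+\rho b\pi_m)/(1+2b)$. In Example 1 it is $a/(1+2b)$ for player 1 and $0$ for player 2.

The excess cost of any other admissible policy is a positive multiple of its expected discounted squared deviation from this action. This proves part 1.

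Best responses have zero feedback, and their offsets are Lipschitz functions of the opponents' feedback matrices alone. So part 2 holds with $\zeta=C/\mu$, for any large $\mu$.

For part 4, view the Bellman operator as a map on quadratic functions. Near the affine solution, it is smooth in the function and in the model. Its derivative in the function is $V\mapsto\rho\,\mathbb E[V(x_{t+1})\mid x_t]$, which has spectral radius $\rho<1$.

The implicit function theorem therefore gives a quadratic solution for all nearby models. Its greedy policy is interior and Lipschitz in the model, uniformly by compactness. All admissible policies remain stabilizing, so the greedy policy is again the unique minimizer. Exploration is covered by (7).

The equilibrium actions are $a/(1+2b)$ and $0$ in Example 1, and $a_m/(1+2b)$ in Example 2. They are interior and Lipschitz in the parameters.

### D.2 Upper Bounds

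**Part (a).** The $t$-th term of $\mathrm{Reg}_m$ is a quadratic form in $(y_t,u_t)$ that vanishes when $e_t=0$. So $|\mathrm{Reg}_m(T)|\le CT\Delta_T$, and Theorem 1 applies.

**Part (b).** Let $\{j,m\}=\{1,2\}$ and $\Gamma_j=B_j^\top\Lambda_m$. By (3), the $t$-th term of $\mathrm{Reg}_m$ has no linear part in $e^m_t$. It therefore equals
$$(e^j_t)^\top\Gamma_jy_t+O(\|e_t\|^2).\tag{9}$$

Use epochs $[N,2N)$ with $N=2^k$, and set $\alpha=N^{-1/4}$ and $\delta=N^{-1/4}\exp(\sqrt k)$. The rule enters each epoch with a parameter estimate that belongs to the class. From it, the rule computes the equilibrium $\tilde K$ and the matrices $\tilde\Gamma_j$. It then plays
$$u^j_t=\tilde K_jy_t-\delta\,\frac{\tilde\Gamma_jy_t}{\|\tilde\Gamma_jy_t\|}+\alpha v^j_t,$$
with $0/0=0$. By (F1), the states and actions are $\tilde O(1)$.

*Estimation.* Let brackets denote averages over the epoch, and write $x^+_t=x_{t+1}$ and $B=[B_1,B_2]$. Define
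$$\hat B=\alpha^{-1}\langle x^+,v\rangle,\qquad\hat G=\langle x^+-\hat Bu,\ y\rangle\langle y,y\rangle^{+}.$$
We have $x_{t+1}=a_t+\alpha Bv_t+\omega_t$, where $a_t=\tilde O(1)$ is determined before $(v_t,\omega_t)$ is drawn. So (F2) gives $\hat B-B=\tilde O(N^{-1/4})$.

Next put $\bar x_t=x_t-\omega_{t-1}$. By (F2), up to $\tilde O(N^{-1/2})$, the matrix $\langle y,y\rangle$ is the average of
$$\begin{pmatrix}1&\bar x_t^\top\\ \bar x_t&\bar x_t\bar x_t^\top+\Sigma\end{pmatrix}\succeq\frac{c}{1+\|\bar x_t\|^2}\,I,$$
for a constant $c>0$. Hence $\langle y,y\rangle^{-1}=\tilde O(1)$ and $\hat G-G=\tilde O(N^{-1/4})$.

The next estimate is a nearest point of the class to $(\hat G,\hat B)$, which at most doubles the error. By the Lipschitz property, $\tilde K-K^*$ and $\tilde\Gamma_j-\Gamma_j$ are $\tilde O(N^{-1/4})$ in every epoch.

*Regret.* Let $\bar e^j_t=e^j_t-\alpha v^j_t$. The factor $\exp(\sqrt k)$ dominates every power of $\log N$. So in all late epochs $\|(\tilde K_j-K_j^*)y_t\|\le\delta$, and consequently
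$$(\bar e^j_t)^\top\tilde\Gamma_jy_t\le0,\qquad\|\bar e^j_t\|\le2\delta.$$
Replacing $\tilde\Gamma_j$ by $\Gamma_j$ costs $\tilde O(\delta^2)$. Thus (9) is at most $\alpha(v^j_t)^\top\Gamma_jy_t+\tilde O(\delta^2)$. The first terms sum to $\tilde O(\sqrt T)$ by (F2), and the second terms sum to $T^{1/2+o(1)}$.

### D.3 Lower Bounds

Apply Proposition 2 with $\mathcal G=\{[A_0,0]\}$, with $\gamma=b$, and with $S$ the set of producers. A producer with intercept $a$ has equilibrium action $u^*=a/(1+2b)$. The invisible direction is $\dot a=u^*$, $\dot b=1$, so
$$\dot u^*=-\frac{u^*}{1+2b}\ne0.$$

**Example 1.** Here $D_T=\sum_{t<T}(e^1_t)^2$, and
$$\mathrm{Reg}_1=(b+\tfrac12)D_T,\qquad\mathrm{Reg}_2\ge\mp\rho b\sum_{t<T}e^1_t.$$
Take $g=u^*$ and $\hat g_T=\frac1T\sum_{t<T}u^1_t$, so that $\hat g_T-g=\frac1T\sum_{t<T}e^1_t$.

Since $|\hat g_T-g|\le\sqrt{D_T/T}$, Proposition 2(b) excludes $D_T=o(\sqrt T)$ for almost every parameter. This completes part (b).

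For part (c), define the events
$$E_\pm=\Big\{\limsup_T\ T^{-2/3}\max\Big\{D_T,\ \mp\sum_{t<T}e^1_t\Big\}>0\Big\}.$$
Player 1's rule does not depend on the sign, and player 2 cannot move the state. So the law of $(x_t,u^1_t)_t$ is the same in both games. By (6), $\mathbb P(E_+\cup E_-)=1$ for almost every $(a,b)$. One of the two events has probability at least $1/2$, and we choose the corresponding sign.

**Example 2.** Here $D_T=\sum_{t<T}\|e_t\|^2$, and
$$\mathrm{Reg}_m=(b+\tfrac12)\sum_{t<T}(e^m_t)^2-\rho b\sum_{t<T}(e^{m+1}_t-e_t^{m-1}).$$
The three regrets add up to $(b+\frac12)D_T\ge0$. Hence $D_T\le C\,\mathrm{Reg}$ and $|\mathrm{Reg}_1|\le2\,\mathrm{Reg}$, which gives
$$D_T+\Big|\sum_{t<T}(e^2_t-e^3_t)\Big|\le C\,\mathrm{Reg}(T).\tag{10}$$
Take $g=(a_2-a_3)/(1+2b)$ and $\hat g_T=\frac1T\sum_{t<T}(u^2_t-u^3_t)$. Then $\dot g\ne0$ whenever $a_2\ne a_3$. So (6) and (10) prove part (d). ∎

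For the CGZ algorithm with $\nu_m=1/4$ and $\lambda\le\zeta^{-4}$, Theorem 1 and (F1) give $D_T=\tilde O(\sqrt T)$. Proposition 2(b) and (10) then give $\mathrm{Reg}(T)\ge T^{3/4-o(1)}$ infinitely often, as claimed in Section 4.3.

## Appendix E: Proofs for Section 5

*Proof of Corollary 1.* Since $n=1$ and $B_m=-\gamma\ne0$, we need only show that $\Lambda_m\ne0$. Let $\ell$, $k_m$ and $\sigma_m$ be the coefficients of the price in $L^*$, $K_m^*$ and $\Lambda_m$. The definition of $\Lambda_m$ and equation (3) give
$$\sigma_m=-k_m+\frac{\rho\ell\,(k_m^2-2\ell k_m)}{1-\rho\ell^2},\qquad k_m=\ell+\gamma\sigma_m.$$

Suppose $\sigma_m=0$ for some $m$. Then $k_m=\ell$, so $0=-\ell/(1-\rho\ell^2)$ and $\ell=0$. For every firm $j$, the two equations now read $k_j=-\gamma k_j$, so $k_j=0$. But then $\ell=s-\gamma\sum_jk_j=s>0$, a contradiction. ∎

*Proof of Proposition 1.* Each firm's equilibrium output is $q^*=(a-c)/(1+(M+1)b)$. Let $d_t=\sum_me^m_t$ be the deviation of total output. Expanding around the equilibrium gives
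$$\Pi^*-\Pi(q_t)=(M-1)bq^*d_t+bd_t^2+\tfrac12\|e_t\|^2,$$
$$\mathrm{TS}^*-\mathrm{TS}(q_t)=-bq^*d_t+\tfrac b2d_t^2+\tfrac12\|e_t\|^2.$$
For $M\ge2$ the linear terms have opposite signs. So the larger of the two cumulative losses is at least
$$bq^*\Big|\sum_{t<T}d_t\Big|+\tfrac b2D_T,\qquad D_T=\sum_{t<T}d_t^2.$$

Use $\mathcal G=\{[A_0,0]\}$ and $g=Mq^*$, and let $\hat g_T$ be the average total output. The invisible direction is $(\dot a,\dot b)=(Mq^*,1)$, along which
$$\dot q^*=-\frac{q^*}{1+(M+1)b}\ne0.$$
The claim now follows from (6). ∎
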